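# THE CRITICAL GROWTH OF CUMULANTS FOR EMPIRICAL SPECTRAL PROCESSES OF STATIONARY POINT PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Eichler (1995) proved a functional central limit theorem for the empirical spectral process of a stationary point process. He assumed that the weighted total variation of the $k$-th reduced cumulant measure is at most $C^k$ and that the squared entropy of the index class is integrable. We allow the bound $C^k(k!)^\gamma$ and an arbitrary power $\beta>1$ of the entropy. For tapers of bounded variation with nonzero integral, and nonzero weight functions with integrable local supremum, the theorem holds if $\gamma<(6\beta+1)/4$ and can fail if $\gamma>(6\beta+1)/4$. The critical exponent for Eichler's entropy condition is therefore $13/4$. The case of equality is left open. The counterexamples share any prescribed number of moment measures with the Poisson process. If no growth rate is imposed, polynomial covering numbers are sufficient and no superpolynomial bound is.

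*AMS subject classifications.* Primary 60F17; secondary 60G55, 62M15.

*Key words and phrases.* Point processes, empirical spectral process, cumulant measures, metric entropy, limited independence, permanents.

## 1 Introduction

Empirical spectral processes indexed by classes of functions go back to Dahlhaus (1988) for time series and to Eichler (1995) for point processes. Their weak convergence rests on two hypotheses. One limits the dependence in the data through the cumulants, and the other limits the entropy of the index class. In this paper, we determine how far the first can be relaxed when the second is given.

Let $N$ be a stationary point process on $\mathbb R$ with mean intensity $p$. Its reduced cumulant measures $C_k'$ are defined by
$$\operatorname{cum}\{dN(t_1),\dots,dN(t_k)\}=dC_k'(t_1-t_k,\dots,t_{k-1}-t_k)\,dt_k,$$
and the cumulant spectrum $f_k$ is $(2\pi)^{1-k}$ times the Fourier transform of $C_k'$ [cf. Brillinger (1972)]. For a taper $h$, put $H_k=\int h(t)^k\,dt$ and
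$$d^{(T)}(\lambda)=\int h(t/T)e^{-i\lambda t}[dN(t)-\hat p^{(T)}dt],\qquad \hat p^{(T)}=\frac1{H_1T}\int h(t/T)\,dN(t).$$
With the periodogram $I^{(T)}=|d^{(T)}|^2/(2\pi H_2T)$ and a weight function $w$, the empirical spectral process is
$$E_T^{(w)}(g)=\sqrt T\int_{\mathbb R}g(\lambda)[I^{(T)}(\lambda)-f_2(\lambda)]w(\lambda)\,d\lambda,\qquad g\in\mathcal F .$$
Dependence is measured by
$$\Gamma_k=\max_{1\le j<k}\int_{\mathbb R^{k-1}}(1+|u_j|)\,|dC_k'(u_1,\dots,u_{k-1})|,\qquad k\ge2. \tag{1.1}$$

Eichler obtains convergence of the finite dimensional distributions as soon as all $\Gamma_k$ are finite. For tightness, he requires $\Gamma_k\le C^k$ and integrability of the squared entropy of $\mathcal F$. The same entropy condition is combined with geometric bounds on the moments or cumulants of the innovations in Dahlhaus and Polonik (2009) and Fasen-Hartmann and Mayer (2022). Weaker conditions on the process have been considered for linear processes [Mikosch and Norvaiša (1997)] and for Sobolev balls [Bardet, Doukhan and León (2008)]. For Hawkes processes, Tang, Kresin, Baeumer and Wang (2026) bound the mass of $C_k'$ by $C^k(k-1)!$ and prove a functional limit theorem for finite dimensional parametric classes.

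We work with the scale $\Gamma_k\le C^k(k!)^\gamma$, which is familiar from the method of cumulants [Saulis and Statulevičius (1991), Döring, Jansen and Schubert (2021)]. Under the conditions on $h$ and $w$ stated below, and for classes whose entropy has an integrable $\beta$-th power with $\beta>1$, we show that the critical value of $\gamma$ is
$$\frac{6\beta+1}{4}.$$
We do not decide what happens at this value.

The exponent has the following origin. A record of length $T$ has about $T$ essentially different periodogram ordinates in a fixed frequency band. All of them can be biased, according to a sign pattern drawn from a list of about $T^K$ patterns, without changing the first $K$ moments of the process. Scaled down to size $T^{-1/2}$, the list is compatible with the entropy condition if $T$ is somewhat larger than $K^{2\beta}$. The price is a bound of about $(T^{3/4}K^{1/4})^K$ for the cumulants of order near $K$, and at $T=K^{2\beta}$ this equals $K^{(6\beta+1)K/4}$.

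To show that nothing cheaper is possible, we need more than the usual moment bounds for quadratic forms, which lead to the condition $\gamma<\beta$. We show instead that a large value of the quadratic form forces a large value of another polynomial in the data, whose coefficients are small permanents.

Section 2 contains the main theorem and reduces its positive part to a moment inequality. The counterexamples are constructed in Section 3. The moment inequality is proved in the Appendix.

## 2 Weak convergence under growing cumulants

Let $\mathcal L_w^2(\mathbb R)$ be the space of complex functions with $\rho_w(g)=(\int|g|^2w\,d\lambda)^{1/2}<\infty$. For $\mathcal F\subset\mathcal L_w^2(\mathbb R)$, let $N(u,\rho_w,\mathcal F)$ be the least number of open $\rho_w$-balls of radius $u$ that cover $\mathcal F$. Let $\mathcal X$ be the space of bounded, uniformly continuous functions on $\mathcal F$ with the supremum norm. The limit $E_{f_2}^{(w)}$ is the centered Gaussian process, linear in $g$ and real for real $g$, with covariance
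$$\begin{aligned}\operatorname{cov}\{E_{f_2}^{(w)}(g_1),E_{f_2}^{(w)}(g_2)\}=\frac{2\pi H_4}{H_2^2}\Big[&\iint (g_1w)(\lambda)\,(\bar g_2w)(\mu)f_4(\lambda,-\lambda,\mu)\,d\lambda\, d\mu\\&+\int (g_1w)(\lambda)\{(\bar g_2w)(\lambda)+(\bar g_2w)(-\lambda)\}f_2(\lambda)^2d\lambda\Big].\end{aligned}$$
The letters $c,C$ denote positive constants which may change from line to line.

**Assumptions**

**(A1)** $N$ is stationary and orderly, has moments of all orders, and $\Gamma_k<\infty$ for all $k\ge2$. We write (A1)$_\gamma$ if in addition $\Gamma_k\le C^k(k!)^\gamma$ for all $k\geq 2$.

**(A2)** $h$ is real, of bounded variation, zero outside $[0,1]$, and $H_1\neq0$.

**(A3)** $w\ge0$ is measurable, $\int w>0$, and $w^*(\theta)=\sup_{|\lambda-\theta|<2}w(\lambda)$ is integrable.

**(A4)** $\mathcal F\subset\mathcal L^2_w(\mathbb R)$ is totally bounded, and $gw$ is bounded for each $g\in\mathcal F$. We write (A4)$_\beta$ if in addition
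$$\int_0^1[\log N(u,\rho_w,\mathcal F)]^\beta\,du<\infty .$$

Eichler's conditions on $N$ and $\mathcal F$ are (A1)$_0$ and (A4)$_2$. He requires only that $w$ be bounded and integrable, so (A3) is somewhat stronger than his condition. It holds for the weights in his Examples 3.1, 3.2 and 3.4, and the strengthening is used only for our positive results.

**Theorem 2.1** *Let $\beta>1$, and let $h$ and $w$ satisfy (A2) and (A3).*

*(i) If $\gamma<(6\beta+1)/4$, then (A1)$_\gamma$ and (A4)$_\beta$ imply that $E_T^{(w)}$ converges weakly on $\mathcal X$ to $E_{f_2}^{(w)}$.*

*(ii) If $\gamma>(6\beta+1)/4$, there are a process satisfying (A1)$_\gamma$ and a uniformly bounded class satisfying (A4)$_\beta$ such that $\sup_{g\in\mathcal F}|E_T^{(w)}(g)|$ is not bounded in probability as $T\to\infty$.*

Proof. Part (ii) is contained in Theorem 3.1. For (i), we use two results of Eichler (1995), valid under (A1)–(A4). By his Theorem 2.2, $E_T^{(w)}$ is a measurable map into $\mathcal X$. By his Theorem 2.4, its finite dimensional distributions converge to those of $E_{f_2}^{(w)}$. As is noted there, neither result needs a growth rate for $\Gamma_k$. Stochastic equicontinuity is established in Theorem 2.4 below, and Theorem 10.2 of Pollard (1990) gives the assertion. □

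We first dispose of the bias and of the estimated intensity. Let $\tilde d^{(T)}$ be defined as $d^{(T)}$ with $p$ in place of $\hat p^{(T)}$, and put
$$\tilde E_T(g)=\frac1{2\pi H_2\sqrt T}\int g(\lambda)\big[|\tilde d^{(T)}(\lambda)|^2-\mathbb E|\tilde d^{(T)}(\lambda)|^2\big]w(\lambda)\,d\lambda .$$

**Lemma 2.2** *Suppose that (A1) and (A2) hold and that $w\ge0$ is bounded and integrable. Then $|E_T^{(w)}(g)-\tilde E_T(g)|\le\Delta_T\rho_w(g)$ for all $g$, where $\sup_{T\ge1}\mathbb E\Delta_T^2<\infty$.*

Proof. We have $d^{(T)}(\lambda)=\tilde d^{(T)}(\lambda)-e_T(\lambda)\tilde d^{(T)}(0)$ with $e_T(\lambda)=H_1^{-1}\int h(v)e^{-i\lambda Tv}dv$. This function is uniformly bounded, and $\int|e_T|^2=O(1/T)$. Uniformly in $\lambda$, (A1) and the bounded variation of $h$ give
$$\mathbb E|\tilde d^{(T)}(\lambda)|^4\le CT^2,\qquad \mathbb E|\tilde d^{(T)}(\lambda)|^2=2\pi H_2Tf_2(\lambda)+O(1).$$
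Hence $E_T^{(w)}(g)-\tilde E_T(g)=\int g\,r_Tw\,d\lambda$ with $\mathbb E\,r_T(\lambda)^2\le C(T|e_T(\lambda)|^2+1/T)$. Take $\Delta_T=\rho_w(r_T)$. □

**Theorem 2.3** *Suppose that (A1)$_\gamma$, (A2) and (A3) hold, with $\beta>1$ and $\gamma<(6\beta+1)/4$. For all large $T$, there are random continuous linear functionals $Y_T$ on $\mathcal L_w^2(\mathbb R)$ and random variables $\Delta_T'$ with $\mathbb E\Delta_T'^2\to0$ such that, for all $g$ and all $r\ge2$,*
$$|\tilde E_T(g)-Y_T(g)|\le\Delta_T'\,\rho_w(g),\qquad \|Y_T(g)\|_{L^r}\le Cr^\beta\rho_w(g).$$
*The constant does not depend on $T$, $r$ or $g$.*

The proof occupies the Appendix.

**Theorem 2.4** *Under the hypotheses of Theorem 2.1 (i),*
$$\lim_{\delta\to0}\limsup_{T\to\infty}\ \mathbb E\sup\{|E_T^{(w)}(g-g')|:g,g'\in\mathcal F,\ \rho_w(g-g')<\delta\}=0 .$$

Proof. By Lemma 2.2 and Theorem 2.3, it is enough to treat $Y_T$. Choose $2^{-i}$-nets of cardinality $\nu_i=N(2^{-i},\rho_w,\mathcal F)$, and let $g_i$ be a nearest point to $g$ in the $i$-th net. If $\rho_w(g-g')<2^{-m}$, write
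$$g-g'=(g_m-g_m')+\sum_{i>m}(g_i-g_{i-1})-\sum_{i>m}(g'_i-g'_{i-1}).$$
At level $i$ there are at most $\nu_i^2$ differences, each of norm at most $3\cdot2^{-i}$. For any numbers $r_i\ge2$, the expected supremum for $\delta=2^{-m}$ is therefore at most
$$C\sum_{i\ge m}2^{-i}\nu_i^{2/r_i}\sup_{\rho_w(g)\le1}\|Y_T(g)\|_{L^{r_i}} . \tag{2.1}$$
With $r_i=2+\log\nu_i$, this is bounded by the tail of a series which converges by (A4)$_\beta$. □

The next result describes what remains when the $\Gamma_k$ are merely finite.

**Theorem 2.5** *Let $h$ and $w$ satisfy (A2) and (A3).*

*(i) If (A1) and (A4) hold and $N(u,\rho_w,\mathcal F)=O(u^{-\ell})$ for some constant $\ell$, then $E_T^{(w)}$ converges weakly on $\mathcal X$ to $E_{f_2}^{(w)}$.*

*(ii) Let $\ell(u)\ge0$ tend to infinity as $u\to0$. Then there are $N$ and $\mathcal F$ satisfying (A1), (A4) and $N(u,\rho_w,\mathcal F)\le u^{-\ell(u)}$ for $0<u<1$, such that $\sup_{g\in\mathcal F}|E_T^{(w)}(g)|$ is not bounded in probability.*

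Proof. At the end of the Appendix we show that $\|\tilde E_T(g)\|_{L^r}\le C_r\rho_w(g)$ for every fixed $r$. Using (2.1) for $\tilde E_T$ with $r_i=r>2\ell$, we obtain (i) as before. Part (ii) is proved in Section 3. □

**Example 2.6** Consider a Neyman–Scott process with parent intensity $p_0$, cluster size $S$, and a continuous displacement distribution with finite mean. Then $p_0\mathbb ES^k\le\Gamma_k\le C\,\mathbb ES^k$, so (A1)$_0$ holds only if $S$ is bounded. Under (A2) and (A3), Theorem 2.1 gives Eichler's conclusion for all of his index classes whenever $\mathbb E\exp(S^a)<\infty$ for some $a>4/13$. We do not claim that this exponent is sharp for this particular model.

## 3 Construction of the counterexamples

Throughout this section, $h$ satisfies (A2), and $w\ge0$ is bounded and integrable with $\int w>0$.

**Theorem 3.1** *Let $\beta\ge1/2$, $\gamma>(6\beta+1)/4$ and $K_0\in\mathbb N$. There is a process $N$ satisfying (A1)$_\gamma$ whose moment measures up to order $K_0$ are those of the unit Poisson process, a countable class $\mathcal F$ of functions with values in $[-1,1]$ satisfying (A4)$_\beta$, and a sequence $T_i\to\infty$, such that*
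$$\liminf_{i\to\infty}\ \mathbb P\Big\{\sup_{g\in\mathcal F}|E_{T_i}^{(w)}(g)|>i\Big\}\ge e^{-2}/4 . \tag{3.1}$$

If $\beta>1$ and $K_0\ge4$, the finite dimensional limits are those for the Poisson process, which does obey the functional limit theorem on $\mathcal F$ by Theorem 2.1 (i). The failure is thus caused by the cumulants of high order alone.

We modify a Poisson process on long blocks. A modification within cells that preserves second moments appears in Baddeley and Silverman (1984). Stationary counterexamples to the central limit theorem based on limited independence were given by Bradley and Pruss (2009). The use of Carathéodory's theorem to reduce a sample space is also known [cf. Koller and Megiddo (1994)].

Let $n$ be odd and let $\xi=(\xi_0,\dots,\xi_{n-1})$ be standard normal. The variables $X_l=n^{-1/2}\sum_t\xi_te^{-2\pi ilt/n}$, $1\le l<n/2$, are independent and standard complex normal. The function $\phi(z)=\frac12-e^{-|z|^2}$ satisfies
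$$|\phi|\le\tfrac12,\qquad\mathbb E\phi(X_l)=0,\qquad\mathbb E\phi(X_l)|X_l|^2=\tfrac14 . \tag{3.2}$$
For a vector of signs $\sigma=(\sigma_l)_{1\le l<n/2}$, let $P_\sigma$ have density $\prod_l(1+\sigma_l\phi(X_l))$ with respect to the law of $\xi$. The average of all $P_\sigma$ is the standard normal law. For $S\subset\{0,\dots,n-1\}$, put $m_\sigma(S)=\mathbb E_\sigma\prod_{t\in S}\sin\xi_t$.

**Lemma 3.2** *There is an absolute constant $C$ such that, for all $\sigma$ and $1\le j\le n$,*
$$\sum_{|S|=j}|m_\sigma(S)|\le(Cn/j)^{3j/4}.$$

Proof. In orthonormal real Fourier coordinates, $P_\sigma$ is a product of standard normal laws, each multiplied by a density between $1/2$ and $3/2$. By the Holley–Stroock lemma and tensorization, it satisfies a logarithmic Sobolev inequality with an absolute constant. Hence centered 1-Lipschitz functions have $L^j$-norm at most $C\sqrt j$ [Ledoux (2001), Chapter 5].

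Let $\xi,\xi'$ be independent with law $P_\sigma$. Given $\xi'$, the sum $\sum_t\sin\xi_t\sin\xi_t'$ is $\sqrt n$-Lipschitz in $\xi$. It is centered because $P_\sigma$ is symmetric. Thus
$$j!\sum_{|S|=j}m_\sigma(S)^2\le\sum_{t_1,\dots,t_j}\Big(\mathbb E_\sigma\prod_{i}\sin\xi_{t_i}\Big)^2=\mathbb E\Big(\sum_t\sin\xi_t\sin\xi_t'\Big)^j\le(Cnj)^{j/2}.$$
Now apply the Cauchy–Schwarz inequality and $\binom nj\le(en/j)^j$. □

Fix $\mu\in(0,1)$. A *$\sigma$-block at $s$* is the following point process on $[s,s+n)$. Draw $\xi$ from $P_\sigma$. Given $\xi$, fill the cells $[s+t,s+t+1)$ independently, the configuration in cell $t$ having density
$$1+\sin\xi_t\,\big(e^{-\mu}-1\{\text{the cell is empty}\}\big) \tag{3.3}$$
with respect to the Poisson law of intensity $\mu$.

The periodogram detects $\sigma$. To state this, extend $\sigma$ to an even $n$-periodic sequence with $\sigma_0=0$, and put
$$g_\sigma(\lambda)=\sigma_{l(\lambda)},\qquad l(\lambda)=\lfloor n\lambda/2\pi+1/2\rfloor .$$
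Choose $\vartheta\in(0,1/2)$ such that $|\int h(v)e^{-iuv}dv|\ge|H_1|/2$ for $|u|\le\pi\vartheta$, and let $T=\vartheta n$. Let $s$ be uniform on $[-n/2,0]$, and add an independent Poisson process of intensity $1-\mu$ to a $\sigma$-block at $s$. For the resulting process, let $D=T^{-1/2}\tilde d^{(T)}$ with $p=1$, and
$$U=\frac1{2\pi H_2}\int g_\sigma(\lambda)\big(|D(\lambda)|^2-H_2\big)w(\lambda)\,d\lambda . \tag{3.4}$$

**Lemma 3.3** *There is $c_\mu>0$ with the following property. For all large odd $n$, there is a function $b(s)\ge2c_\mu$ such that the average over all $\sigma$ of $v(\sigma)=\mathbb E_\sigma(U-b(s))^2$ is at most $c_\mu^2/2$.*

Proof. Let $\sigma$ be uniformly distributed, and put $b(s)=\mathbb E(U\mid s)$. We condition on an arbitrary sequence $s=s_n$, so that the conclusions will be uniform in $s$.

Now $\xi$ is standard normal, the pairs formed by $\xi_t$ and the contents of cell $t$ are independent, and the points form a unit Poisson process. Given $\xi$ and the points, the $\sigma_l$, $1\le l<n/2$, are independent with means $\phi(X_l)$.

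By (3.3), the covariance of $\xi_t$ with the number of points in a subset $A$ of cell $t$ is $c_0|A|$, where $c_0=\mu e^{-\mu}\,\mathbb E\xi_t\sin\xi_t>0$. With $\lambda_l=2\pi l/n$, we get
$$\mathbb ED(\lambda)\bar X_l=\frac{c_0}{\sqrt{nT}}\int h(u/T)\,e^{-i\lambda u+i\lambda_l\lfloor u-s\rfloor}du . \tag{3.5}$$
Fix $\lambda,\lambda'$ such that none of $2\lambda$, $2\lambda'$, $\lambda\pm\lambda'$ lies in $2\pi\mathbb Z$. Let $r_n(\lambda)$ be the value of (3.5) at $l=l(\lambda)$. Up to a constant phase, the integrand is then the product of $h(u/T)e^{-i(\lambda-\lambda_l)u}$, whose variation is bounded in $n$, and a 1-periodic function with mean $\int_0^1e^{-i\lambda_lv}dv$. Therefore
$$\liminf_{n\to\infty}|r_n(\lambda)|\ge c_0\sqrt\vartheta\,\frac{|H_1|}2\,\Big|\frac{1-e^{-i\lambda}}{\lambda}\Big|>0 .$$
For $l=-l(\lambda)$ and $l=\pm l(\lambda')$, summation by parts shows that (3.5) is $O(1/n)$. The same holds with $\lambda$ and $\lambda'$ interchanged. Further, $\mathbb E|D(\lambda)|^2=H_2$, and $\mathbb ED(\lambda)D(\lambda'')=O(1/n)$ for fixed $\lambda''\neq-\lambda$.

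By Lyapunov's theorem, every subsequence has a further subsequence along which $(X_{l(\lambda)},D(\lambda))$ and $(X_{l(\lambda')},D(\lambda'))$ converge jointly to two independent, circularly symmetric normal pairs. All moments remain bounded. For $V(\lambda)=g_\sigma(\lambda)(|D(\lambda)|^2-H_2)$, regression of $D(\lambda)$ on $X_{l(\lambda)}$ and (3.2) give
$$\mathbb EV(\lambda)-|r_n(\lambda)|^2/4\to0,\qquad\operatorname{cov}\{V(\lambda),V(\lambda')\}\to0 .$$
These means and covariances are uniformly bounded. By Fatou's lemma, $\liminf b(s_n)$ exceeds a positive constant independent of the sequence $s_n$. By dominated convergence, $\operatorname{var}(U\mid s_n)\to0$. □

Let $4\le K\le n$. The average of $m_\sigma(S)$ over all $\sigma$ is zero if $S\ne\emptyset$, and there are at most $n^K$ sets with $1\le|S|\le K$. By Carathéodory's theorem, there is a probability $\nu$, supported on at most $n^K+2$ sign vectors, such that
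$$m(S):=\int m_\sigma(S)\,d\nu=0\quad(1\le|S|\le K),\qquad\int v\,d\nu\le c_\mu^2/2 . \tag{3.6}$$

To place the blocks, take those points of a unit Poisson process that have no other point within distance 1 (Matérn's first model), and dilate by the factor $n$. The resulting process $\Xi$ has intensity $e^{-2}/n$ and gaps larger than $n$. At each $s\in\Xi$, put an independent block with $\sigma$ drawn from $\nu$. Fill the rest of the line with a Poisson process of intensity $\mu$. This defines a stationary process $N_{\mu,n,K}$.

Let $\Gamma_{[k]}$ be defined as in (1.1), with factorial cumulant measures in place of the ordinary ones.

**Lemma 3.4** *The process $N_{\mu,n,K}$ has intensity $\mu$, and $\Gamma_{[k]}=0$ for $2\le k\le K$. For $k>K$, with an absolute constant $C$,*
$$\Gamma_{[k]}\le k!\,(C\mu)^k\,k^{2k/K}\,(n/K)^{3k/4}.$$

Proof. Before dilation, the factorial moment densities of $\Xi$ are at most 1, and they factorize over groups of points more than 2 apart. The $r$-th factorial cumulant density is then bounded by $r^r$ and vanishes on configurations of diameter above $2r$. After dilation, this density $\kappa_r$ is supported on configurations of diameter at most $2rn$, and
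$$\int|\kappa_r(s_1,\dots,s_{r-1},0)|\,ds_1\cdots ds_{r-1}\le(2r)^{2r}/n . \tag{3.7}$$

Let $y$ be a bounded function with compact support, and let $y_{s,t}$ be its integral over $[s+t,s+t+1)$. Under (3.3), the expected product of $1+y(u)$ over the points $u$ of this cell is
$$e^{\mu y_{s,t}}\{1+\sin\xi_t\,e^{-\mu}(1-e^{-\mu y_{s,t}})\}.$$
Hence
$$\mathbb E\prod_{u\in N_{\mu,n,K}}(1+y(u))=e^{\mu\int y}\ \mathbb E\prod_{s\in\Xi}(1+J_s),\qquad J_s=\sum_{|S|>K}m(S)\prod_{t\in S}e^{-\mu}(1-e^{-\mu y_{s,t}}).$$
As a formal power series in $y$, the logarithm of this expression is
$$\mu\int y+\sum_{r\ge1}\frac1{r!}\int J_{s_1}\cdots J_{s_r}\,\kappa_r(s_1,\dots,s_r)\,ds_1\cdots ds_r .$$
Its part of degree $k$ is $1/k!$ times the integral of $y^{\otimes k}$ with respect to the $k$-th factorial cumulant measure. Since $J_s$ has no terms of degree at most $K$, the first two assertions follow.

In degree $k>K$, only sets $S_1,\dots,S_r$ of sizes $j_i>K$ with $j=\sum j_i\le k$ contribute. Thus $r\le k/K$, and there are fewer than $2^k$ choices of $(r,j_1,\dots,j_r)$. For each choice, Lemma 3.2 bounds the sum of $\prod|m(S_i)|$ by $(Cn/K)^{3k/4}$. On expanding the exponentials, the moduli of the coefficients of degree $k$ sum to at most the coefficient of $z^k$ in $(e^{\mu z}-1)^j$, which is at most $(e\mu)^k$.

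Each monomial in the $y_{s,t}$, integrated against $\kappa_r$, defines a shift invariant measure on $\mathbb R^k$. By (3.7), its reduced total variation is at most $k^{2k/K}/n$. It is supported on configurations of diameter at most $3kn$, so the weight $1+|u_j|$ contributes a factor of at most $4kn$. Symmetrization preserves these bounds, and multiplying them proves the lemma. □

Proof of Theorem 3.1. Choose $\gamma_0$ with $(6\beta+1)/4<\gamma_0<\gamma$, and put $\alpha=3/(4\gamma_0-1)$. Then $\alpha<1$ and $\alpha\beta<1/2$. Let $\mu_i=2^{-i}$, and for increasing odd integers $n_i\ge2^{i+3}$ put
$$K_i=\lceil n_i^\alpha\rceil,\qquad T_i=\vartheta n_i,\qquad\delta_i=n_i^{-1/2}\log n_i .$$
Take the $n_i$ so large that Lemma 3.3 applies, that $\sqrt\vartheta\,c_{\mu_i}\log n_i\ge2i$, and that $K_1\ge\max\{K_0,4,2/(\gamma-\gamma_0)\}$. Let $N$ be the sum of independent processes $N_i=N_{\mu_i,n_i,K_i}$, with sign distributions $\nu_i$, and let
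$$\mathcal F=\{0\}\cup\{\delta_ig_\sigma:\ i\ge1,\ \sigma\in\operatorname{supp}\nu_i\}.$$

*Cumulants.* For $k>K_i$, we have $(n_i/K_i)^{3/4}\le K_i^{\gamma_0-1}\le k^{\gamma_0-1}$. By Lemma 3.4, $N_i$ has $\Gamma_{[k]}\le(C\mu_i)^k(k!)^\gamma$. The partial sums of the $N_i$ thus have bounded moments of each order on bounded sets, and the factorial cumulant measures add. So $N$ has intensity 1 and satisfies $\Gamma_{[k]}\le C^k(k!)^\gamma$. It has Poisson moment measures up to order $K_1$, and in particular it is orderly.

The ordinary cumulant measure of order $k$ is a sum over the partitions of $\{1,\dots,k\}$. A partition into $b$ sets contributes the factorial cumulant measure of order $b$, placed on the corresponding diagonal. There are at most $k^k/b!$ such partitions and $\gamma\ge1$, so (A1)$_\gamma$ follows.

*Entropy.* Let $\rho=\rho_w(1)$. The covering number is 1 for $u>\rho\delta_1$. For $\rho\delta_{i+1}<u\le\rho\delta_i$, the zero function and the functions of the first $i$ levels form a net, so
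$$\log N(u,\rho_w,\mathcal F)\le(K_i+2)\log n_i . \tag{3.8}$$
Since $\alpha\beta<1/2$, the series $\sum_i\delta_i[(K_i+2)\log n_i]^\beta$ converges. This gives (A4)$_\beta$.

*Divergence.* With probability $e^{-2}/2$, a block of $N_i$ starts at some $s\in[-n_i/2,0]$. Condition on this event. Then $s$ is unique and uniformly distributed, and the block covers $[0,T_i]$. If $\sigma$ is its sign vector, $U=T_i^{-1/2}\tilde E_{T_i}(g_\sigma)$ has the form (3.4).

Given $s$, $\sigma$ and $N_i$, the variable $(U-b(s))^2$ is a polynomial of degree four in the measure $N-N_i$. Its expectation is therefore unchanged if $N-N_i$ is replaced by a Poisson process of intensity $1-\mu_i$. By (3.6) and Chebyshev's inequality, $U\ge c_{\mu_i}$ with conditional probability at least $1/2$. In that case $\tilde E_{T_i}(\delta_ig_\sigma)\ge2i$. Lemma 2.2 now yields (3.1). □

Proof of Theorem 2.5 (ii). Use the same construction with $K_i=i+3$. Only finitely many $N_i$ contribute to each factorial cumulant measure of order at least two, so (A1) holds. Take the $n_i$ so large that also $\rho\delta_i\le n_i^{-1/3}$ and $\ell(u)\ge3(i+5)$ for $u\le\rho\delta_i$. Then (3.8) gives $N(u,\rho_w,\mathcal F)\le u^{-\ell(u)}$. The proof of (3.1) is unchanged. □

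## Appendix

We prove Theorem 2.3 by reduction to a problem on the cyclic group $\mathbb Z_n$. Increasing $\gamma$ if necessary, we assume $7/4\le\gamma<(6\beta+1)/4$. Put
$$\kappa=\frac{4\gamma-1}6\in[1,\beta),\qquad\eta=\frac{\beta-\kappa}{4\gamma(3+\kappa)},\qquad B=n^\eta .$$
Throughout, $n$ is sufficiently large. The constants and the threshold for $n$ depend only on $\beta$, $\gamma$ and the constant in (A.1) below. For $v\in\mathbb C^{\mathbb Z_n}$, norms refer to counting measure, and $\hat v(l)=\sum_tv_te^{-2\pi ilt/n}$.

Let $x=(x_t)_{t\in\mathbb Z_n}$ be a centered complex random vector. We assume that for each $k\ge2$ there is a function $c_k$ on $\mathbb Z_n^k$, invariant under common shifts of its arguments, such that
$$|\operatorname{cum}\{x_{t_1},\dots,x_{t_k}\}|\le c_k(t_1,\dots,t_k),\qquad\sum_{t\in\mathbb Z_n^k}c_k(t)\le nC^k(k!)^\gamma . \tag{A.1}$$
The first inequality is also to hold when any of the variables are conjugated. For $a\in\mathbb C^{\mathbb Z_n}$, let $A$ be the matrix $(a(s-t))_{s,t}$. Its operator norm is $\|\hat a\|_\infty$. Define
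$$q(a)=x^\top A\bar x,\qquad Z(a)=\frac{q(a)-\mathbb Eq(a)}{\sqrt n}=\sum_ua(u)R(u),$$
where $R(u)=n^{-1/2}\sum_t(x_{t+u}\bar x_t-\mathbb Ex_{t+u}\bar x_t)$. Note that $\hat R=n^{-1/2}(|\hat x|^2-\mathbb E|\hat x|^2)$.

Given $t\in\mathbb Z_n^m$ and a partition $\mathcal P$ of $\{1,\dots,m\}$, move the coordinates in each set $P\in\mathcal P$ by a common shift, these shifts being independent and uniform on $\mathbb Z_n$. We call the resulting expectation of a function $\Phi$ a *$\mathcal P$-average* of $\Phi$.

**Lemma A.1** *Let $\Phi\ge0$ be a function on $\mathbb Z_n^m$. Consider a family of partitions $\mathcal P$ into $b$ sets of size at least two, for which all $\mathcal P$-averages of $\Phi$ are at most $\Phi_b$. Then*
$$\sum_{\mathcal P}\sum_t\Phi(t)\prod_{P\in\mathcal P}c_{|P|}(t_P)\le C^m\,\Phi_b\,n^b\,m^{b+\gamma(m-2b)}.$$

Proof. By shift invariance and (A.1), the inner sum is at most $\Phi_bn^bC^m\prod_P(|P|!)^\gamma$. Since $k!\le2m^{k-2}$ for $2\le k\le m$,
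$$\sum_{\mathcal P}\prod_P(|P|!)^\gamma\le\frac{m!}{b!}\sum_{\substack{k_1+\dots+k_b=m\\k_i\ge2}}\prod_i(k_i!)^{\gamma-1}\le m^{m-b}\,2^m\,(2^bm^{m-2b})^{\gamma-1}.\qquad\square$$

The next lemma follows the cumulant method of Dahlhaus (1988) and Eichler (1995), but keeps track of two norms of $a$.

**Lemma A.2** *For $k\ge2$, we have $\|Z(a)\|_{L^k}\le C\big(k\|a\|_2+k^{2\gamma}n^{-1/2}\|a\|_\infty\big)$.*

Proof. We may assume that $k$ is an even integer and that $A$ is Hermitian, so that $q(a)$ is real. Put $X=\sqrt n\|a\|_2$ and $Y=\|a\|_\infty$.

For $r\ge2$, the $r$-th cumulant of $q(a)$ is a sum over the indecomposable partitions of an $r\times2$ table into $b\le r$ sets of size at least two [Brillinger (1981), Theorem 2.3.2]. We apply Lemma A.1 to $\Phi=\prod_{i\le r}|a(s_i-t_i)|$. Its factors are the $r$ edges of a connected multigraph whose vertices are the $b$ shifts.

If $b=r$, the graph is a cycle. The sum over the shifts is the trace of a product of $r$ matrices of Hilbert–Schmidt norm $X$, so we can take $n^b\Phi_b=X^r$. If $b<r$, summation along a spanning tree gives the bound
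$$n\|a\|_1^{b-1}Y^{r-b+1}\le X^{b+1}Y^{r-b-1}.$$
Hence $|\operatorname{cum}_r\{q(a)\}|\le C^r(rX+r^{2\gamma}Y)^r$.

For $r\le k$, it follows that $|\operatorname{cum}_r\{Z(a)\}|\le r!\,\Lambda^r$, where $\Lambda=C(\|a\|_2+k^{2\gamma-1}n^{-1/2}Y)$. Expressing moments by cumulants, we obtain $\mathbb EZ(a)^k\le k!\,(2\Lambda)^k$. □

By (A.1) and Lemma A.2, the variables $x_t$, $n^{-1/2}\hat x(l)$, $R(u)$ and $n^{-1/2}\hat R(l)$ have uniformly bounded moments of each fixed order. The event
$$\mathcal E=\{\|x\|_\infty\le B,\ \|R\|_\infty\le B,\ \|\hat x\|_\infty\le B\sqrt n,\ \|\hat R\|_\infty\le B\sqrt n\}$$
therefore has $\mathbb P(\mathcal E^c)\le Cn^{-4}$. By the Cauchy–Schwarz inequality,
$$\mathbb E\,\|R\|_2^2\,1_{\mathcal E^c}\le C/n . \tag{A.2}$$
The main estimate is the following.

**Proposition A.3** *For all integers $k\ge B$ and all $a$ with $\|a\|_2\le1$,*
$$\mathbb P\big(\{|Z(a)|>3B^3k^\kappa\}\cap\mathcal E\big)\le e^{-k}.$$

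We prepare its proof by three lemmas. In these, $k\ge B$,
$$L=k^\kappa\le\sqrt n,\qquad G=\frac{\sqrt n}L,\qquad\tau=\frac k{L^2},\qquad M=\frac{B\sqrt k\,G}L,$$
and $a$ satisfies
$$\|a\|_2\le1,\qquad\|a\|_\infty\le1/L,\qquad\|\hat a\|_\infty\le G . \tag{A.3}$$
Thus $G\ge1$, $\tau\le1$ and $k^{2\gamma}=L^3\sqrt k$.

Let $\mathcal Y$ be the set of vectors in $\{0,\pm1\}^{\mathbb Z_n}$ with at most $3k$ nonzero entries. Call $V\subset\mathbb Z_n$ *admissible* if
$$\sum_{s\in V}|(Ay)_s|\le21kM\quad\text{for all }y\in\mathcal Y .$$
Call a set *regular* if all its subsets with at most $3k$ elements are admissible. Let $S$ be an auxiliary random set, independent of $x$, which contains each point of $\mathbb Z_n$ independently with probability $\tau$.

**Lemma A.4** *$S$ is regular with probability at least $1/2$.*

Proof. We use Maurey's empirical method, in the manner of Rudelson and Vershynin (2008). It suffices to show that, with probability at least $1/2$,
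$$\#\{s\in S:|(Ay)_s|>3\cdot2^iM\}\le k_i:=k4^{-i}\quad\text{for all }y\in\mathcal Y,\ i\ge0 . \tag{A.4}$$
Indeed, the sum over $V\subset S$ with $|V|\le 3k$ is then at most $9kM+\sum_i6\cdot2^iMk_i=21kM$. As $\|Ay\|_\infty\le3k/L$, only levels with $2^iM<k/L$ matter, and for these $k_i>B^2$.

Fix such a level and let $m=\lceil k_i/B\rceil$. Each $y\in\mathcal Y$ is the mean of a random vector with values in $\{0\}\cup\{\pm3k\,e_t:t\in\mathbb Z_n\}$, where $e_t$ is a unit vector. Let $y'$ be the average of $m$ independent copies. By Hoeffding's inequality,
$$\mathbb P\{\|Ay'-Ay\|_\infty>2^iM\}\le4n\exp(-c\,m\,4^iM^2L^2/k^2)\le4ne^{-cB}<1 .$$
There are at most $(2n+1)^m\le e^{k_i/4}$ possible values of $y'$. Hence there is a subset $\mathcal Y_i\subset\mathcal Y$ of at most this size such that each $Ay$ is within $2\cdot2^iM$, in the maximum norm, of some $Ay_0$ with $y_0\in\mathcal Y_i$.

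Since $\|Ay_0\|_2^2\le3kG^2$, the number of $s\in S$ with $|(Ay_0)_s|>2^iM$ is binomial with mean at most $3k_i/B^2$. It exceeds $k_i$ with probability at most $e^{-3k_i/4}$. Thus (A.4) fails with probability at most $\sum_ie^{-k_i/2}\le ne^{-B^2/2}$, the sum being over the levels that matter. □

For $U,V\subset\mathbb Z_n$ of equal size, let $A_{V,U}$ be the submatrix with rows $V$ and columns $U$, and let $\operatorname{per}$ denote the permanent. Define
$$Q_j(x)=\sum_{|U|=|V|=j}\mathbb P\{S\text{ regular},\,V\subset S\}\ \operatorname{per}(A_{V,U})\prod_{s\in V}x_s\prod_{t\in U}\bar x_t .$$

**Lemma A.5** *If $\mathcal E$ occurs and $|q(a)|\ge B^3L\sqrt n$, then $|Q_j(x)|\ge(B^3G)^j$ for some $j\in[k/10,3k]$.*

Proof. Here $x$ is fixed, and we write $q=q(a)$. Let $\omega_t=2e^{i\theta_t}$, where the $\theta_t$ are independent with density $(1+\cos\theta)/2\pi$. Then $\mathbb E\omega_t=1$ and $\mathbb E\omega_t^m=0$ for $m\ge2$. With $D=A\operatorname{diag}(\bar x)$, we therefore have
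$$F(\zeta):=\sum_jQ_j(x)\zeta^j=\mathbb E_{S,\omega}\Big[1\{S\text{ regular}\}\prod_{s\in S}\big(1+\zeta x_s(D\omega)_s\big)\Big].$$
Let $\zeta=L^2z/q$ with $|z|\le e$. Then
$$\tau\zeta q=kz,\qquad|\zeta|\le e/(B^3G),\qquad\tau|\zeta|^2n\le e^2k/B^6 .$$
Take moduli, drop the indicator, and average over $S$, using $|1+u|\le1+\operatorname{Re}u+|u|^2/2$. With $\omega'=\omega-1$ and $\alpha=\tau|\zeta|^2B^2$, this gives
$$|F(\zeta)|\le\exp\big(k\operatorname{Re}z+\alpha\|A\bar x\|_2^2\big)\ \mathbb E_\omega\exp\big(\tau\operatorname{Re}(\zeta x^\top D\omega')+\alpha\|D\omega'\|_2^2\big). \tag{A.5}$$

On $\mathcal E$, Parseval's identity shows that $\|A\bar x\|_2^2$ and $\|A^\top x\|_2^2$ are at most $B^2n$. Hence $\alpha\|A\bar x\|_2^2\le Ck/B^2$, and
$$\|D^\top x\|_2^2\le B^4n,\qquad\|D\|_{HS}^2\le B^2n,\qquad\alpha\|D\|_{op}^2\le e^2/B^2 .$$
The $\omega'_t$ are independent, centered and bounded. By Hoeffding's lemma,
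$$\mathbb E\exp\big(2\tau\operatorname{Re}(\zeta x^\top D\omega')\big)\le\exp(Ck/B^2).$$
If $\xi$ is an independent standard complex normal vector, the same lemma gives
$$\begin{aligned}\mathbb E\exp(2\alpha\|D\omega'\|_2^2)&=\mathbb E\exp\big(\sqrt{8\alpha}\operatorname{Re}\xi^*D\omega'\big)\le\mathbb E\exp(C\alpha\|D^*\xi\|_2^2)\\&=\det(I-C\alpha DD^*)^{-1}\le\exp(Ck/B^2).\end{aligned}$$
Apply the Cauchy–Schwarz inequality in (A.5). The polynomial $f(z)=F(L^2z/q)=\sum_jf_jz^j$ then satisfies
$$|f(z)|\le\exp(k\operatorname{Re}z+k/100)\quad\text{for }|z|\le e . \tag{A.6}$$

By Lemma A.4, $f(0)\ge1/2$. As $f$ is small on the left half of the unit circle, it must be large somewhere on the right half. Precisely, subharmonicity of $\log|f|$ and (A.6) give
$$\log\frac12\le-\frac k\pi+\frac k{200}+\frac12\log\max_{|z|=1}|f(z)| ,$$
so $\sum_j|f_j|\ge e^{0.6k}$. Cauchy's estimates on the circles of radius $1/10$ and $e$ give
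$$\sum_{j<k/10}|f_j|\le e^{0.4k},\qquad\sum_{j>3k}|f_j|\le1 .$$
Hence $|f_j|\ge1$ for some $j\in[k/10,3k]$. For this $j$, we have $|Q_j(x)|\ge(|q|/L^2)^j\ge(B^3G)^j$. □

**Lemma A.6** *If $\sqrt{kn}\le L^2$ and $k/10\le j\le3k$, then $\mathbb E|Q_j(x)|^2\le C^k(BG)^{2j}$.*

Proof. For $s,t\in\mathbb Z_n^j$, let $\Pi(s,t)=|\operatorname{per}(a(s_l-t_i))_{l,i}|$ if both vectors have distinct entries and the entries of $s$ form an admissible set. Otherwise let $\Pi(s,t)=0$. Put $\Phi=\Pi(s,t)\Pi(s',t')$. Since $\mathbb P\{V\subset S\}=\tau^j$,
$$\mathbb E|Q_j|^2\le\frac{\tau^{2j}}{(j!)^4}\sum_{s,t,s',t'}\Phi\,\Big|\mathbb E\prod_{l}x_{s_l}\bar x_{t_l}\bar x_{s'_l}x_{t'_l}\Big| . \tag{A.7}$$
We claim that, for every partition $\mathcal P$ of the $4j$ variables into $b$ sets of size at least two, all $\mathcal P$-averages of $\Phi$ are at most
$$C^kM^{2j}G^{-b}. \tag{A.8}$$

Let $\varepsilon_i$ be independent random signs and $W_l=\sum_i\varepsilon_ia(s_l-t_i)$. By the formula of Glynn (2010), the permanent equals $\mathbb E_\varepsilon\prod_i\varepsilon_i\prod_lW_l$. Put $\psi(z)=\min(1,|z|/M)$, so that $|z|\le M\psi(z)e^{|z|/M}$. If $\Pi(s,t)\ne0$, admissibility gives $\sum_l|W_l|\le21kM$ for all signs. Consequently
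$$\Pi(s,t)\le e^{42k}M^j\,1\{t_1,\dots,t_j\text{ distinct}\}\ \mathbb E_\varepsilon\prod_l\psi(W_l). \tag{A.9}$$
By duality, applied separately to real and imaginary parts, we also have $\sum_i|\sum_l\varepsilon_la(s_l-t_i)|\le42kM$. So (A.9) holds with the roles of $s$ and $t$ interchanged as well. Moreover, for $y\in\mathcal Y$,
$$\frac1n\sum_u\psi((Ay)_u)^2\le\frac{3kG^2}{nM^2}=\frac3{B^2G^2}\le G^{-2}, \tag{A.10}$$
and the same is true for $A^\top$.

Call $P\in\mathcal P$ a *row set* if it contains only variables from $s,s'$, a *column set* if it contains only variables from $t,t'$, and *mixed* otherwise. Let $b_r,b_c,b_m$ be their numbers. By the symmetry just noted, we may assume $b_r\ge b_c$. Apply (A.9) to both factors of $\Phi$ and fix the signs. Each variable from $s,s'$ now carries one factor $\psi\le1$.

The shift of a row set affects only the factors carried by its own variables. Keep two of them and drop the others. By (A.10) and the Cauchy–Schwarz inequality, averaging over this shift gives at most $G^{-2}$.

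Next, order the mixed sets and keep one factor $\psi(W)$ for each of them. Split the sum $W$ as $W^-+W^0+W^+$, according as its column variable lies

- in a column set or an earlier mixed set,
- in the set $P$ itself, or
- in a later mixed set.

By (A.3), $\psi(W^0)\le|P|/(LM)\le|P|/G$. Let $\psi_P^\pm=\psi(W^\pm)$ if the column variables entering $W^\pm$ are distinct, and $\psi_P^\pm=0$ otherwise. Where the indicators from (A.9) do not vanish,
$$\psi(W)\le\psi_P^-+|P|/G+\psi_P^+ .$$
For any collection $\mathcal M$ of mixed sets, the average of $\prod_{P\in\mathcal M}(\psi_P^-)^2$ is at most $G^{-2|\mathcal M|}$. This follows from (A.10) by integrating the shifts from the last to the first. Integration in the opposite order gives the same bound for $\psi^+$. Expanding the product and using the Cauchy–Schwarz inequality, we see that the mixed sets contribute at most
$$\prod_{P\text{ mixed}}\frac{2+|P|}G\le C^kG^{-b_m}.$$
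Since $2b_r+b_m\ge b$ and $G\ge1$, this proves (A.8).

Expand the moment in (A.7) into cumulants and apply Lemma A.1 with $m=4j$. We obtain
$$\mathbb E|Q_j|^2\le C^k\big(\tau Mk^{2\gamma-2}\big)^{2j}\sum_{b=1}^{2j}\Big(\frac{nk}{Gk^{2\gamma}}\Big)^b .$$
Finally, $\tau Mk^{2\gamma-2}=BG$ and $nk/(Gk^{2\gamma})=\sqrt{kn}/L^2\le1$. □

Proof of Proposition A.3. On $\mathcal E$ we have $|Z(a)|\le\|R\|_2\le B\sqrt n$, so we may assume $L=k^\kappa\le\sqrt n$. Let $a'$ be the Euclidean projection of $a$ onto the convex set
$$\mathcal K=\{v:\|v\|_\infty\le1/L,\ \|\hat v\|_\infty\le G\}.$$
Then $a'$ satisfies (A.3), and $\operatorname{Re}\langle a-a',v\rangle\le\operatorname{Re}\langle a-a',a'\rangle\le1$ for all $v\in\mathcal K$. On $\mathcal E$, all unimodular multiples of $\bar R/(BL)$ lie in $\mathcal K$. Hence $|Z(a-a')|\le BL$ there, and it remains to bound the probability of $\{|Z(a')|>2B^3L\}\cap\mathcal E$.

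Suppose first that $L\sqrt k\le\sqrt n$. Lemma A.2 gives $\|Z(a')\|_{L^k}\le C(k+L^2\sqrt{k/n})\le CL$, and Markov's inequality yields the assertion.

Otherwise $\sqrt{kn}<kL\le L^2$, because $\kappa\ge1$. In particular, $|\mathbb Eq(a')|\le Cn/L\le CL\sqrt n$. Thus $|Z(a')|>2B^3L$ implies $|q(a')|\ge B^3L\sqrt n$. By Lemmas A.5 and A.6, applied to $a'$, the probability in question is at most
$$\sum_{k/10\le j\le3k}\frac{C^k(BG)^{2j}}{(B^3G)^{2j}}\le3k\,C^kB^{-2k/5}\le e^{-k}.\qquad\square$$

Proof of Theorem 2.3. We first show that
$$\|Z(a)1_{\mathcal E}\|_{L^r}\le Cr^\beta\|a\|_2\quad\text{for all }r\ge2 . \tag{A.11}$$
Let $\|a\|_2=1$. For $r\le n^{1/(4\gamma)}$, this follows from Lemma A.2. For larger $r$, Proposition A.3 with $k=\lceil rB\rceil$ bounds the left side by $3B^3(2rB)^\kappa+B\sqrt n\,e^{-B}$. The choice of $\eta$ gives $B^{3+\kappa}\le r^{\beta-\kappa}$, which proves (A.11).

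We now return to the point process. Let $n=\lceil T\rceil$ and $m=\lfloor n/2\pi\rfloor$. Take a Schwartz function $\varphi$ whose Fourier transform is 1 on $[-1,1]$ and 0 outside $[-2,2]$, and put $\varphi_n=\sum_{j\in\mathbb Z}\varphi(\cdot+jn)$. For $\theta\in\mathbb R$, define
$$x_t^\theta=\int\varphi_n(t-u)\,e^{-i\theta u}h(u/T)\,[dN(u)-p\,du],\qquad t\in\mathbb Z_n .$$
By Poisson's summation formula, $\hat x^\theta(l)=\tilde d^{(T)}(\theta+2\pi l/n)$ for $|l|\le m$. Condition (A.1) holds uniformly in $\theta$ and $T$, with $u_k=0$ and
$$c_k(t)=\|h\|_\infty^k\int_0^n\!\!\int\prod_{i=1}^k|\varphi_n(t_i-u_i-v)|\ |dC_k'(u_1,\dots,u_{k-1})|\,dv .$$
Indeed, $c_k$ is shift invariant by periodicity, and $\sup_u\sum_{t\in\mathbb Z}|\varphi(t-u)|<\infty$.

Write $Z^\theta$, $R^\theta$ and $\mathcal E^\theta$ for the objects associated with $x^\theta$. Given $g$, define $a^\theta$ by $\hat a^\theta(-l)=(gw)(\theta+2\pi l/n)$ for $|l|\le m$, and $\hat a^\theta(-l)=0$ for the other $l\in\mathbb Z_n$. Parseval's identity gives
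$$\tilde E_T(g)=c_T\int_{\mathbb R}Z^\theta(a^\theta)\,d\theta,\qquad c_T=\frac{n^{3/2}}{2\pi H_2\sqrt T\,(2m+1)}\le C .$$
It also gives $\|a^\theta\|_2^2\le w^*(\theta)\,b_g(\theta)^2$, where
$$b_g(\theta)^2=\frac1n\sum_{|l|\le m}(|g|^2w)(\theta+2\pi l/n),\qquad\int b_g(\theta)^2d\theta\le\rho_w(g)^2 .$$
By (A3), it follows that $\int\|a^\theta\|_2\,d\theta\le C\rho_w(g)$. Put
$$Y_T(g)=c_T\int Z^\theta(a^\theta)1_{\mathcal E^\theta}\,d\theta,\qquad\Delta_T'^2=c_T^2\int w^*(\theta)\,\|R^\theta\|_2^2\,(1-1_{\mathcal E^\theta})\,d\theta .$$
The functional $Y_T$ is linear, and $|Y_T(g)|\le CB\sqrt n\,\rho_w(g)$. Its moment bound follows from (A.11) and Minkowski's inequality. The Cauchy–Schwarz inequality gives $|\tilde E_T(g)-Y_T(g)|\le\Delta_T'\rho_w(g)$, and $\mathbb E\Delta_T'^2\le C/n$ by (A.2). □

Finally, suppose that (A1) holds without a growth rate. For a fixed even $r$, the proof of Lemma A.2 involves only $c_2,\dots,c_{2r}$, and these satisfy (A.1) with some constant. Hence $\|Z^\theta(a)\|_{L^r}\le C_r\|a\|_2$. The above representation of $\tilde E_T$ then gives $\|\tilde E_T(g)\|_{L^r}\le C_r\rho_w(g)$, as required in the proof of Theorem 2.5 (i).
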